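\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\X}{\mathbf{X}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Latent Factor Analysis of Gaussian Graphical Models as a Minimum Cut Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the optimal latent factors of a Gaussian vector that obeys a graphical model with hidden variables. Let every edge of the graph be a segment that carries intermediate variables. For every latent tree, the factor decompositions that cannot be improved correspond one to one to the minimal sets of points that separate the observed vertices, and the factors are the variables at those points. This settles the minimum rank, minimum trace and minimum determinant problems together, and it shows that Wyner's common information is a minimum cut. The tree result follows from a duality between cuts and non-dominant flows that holds on every graph. For every walk-summable model, a decomposition is dominated by an acyclic cut if and only if it remains valid on all finite covers of the graph. For attractive models we also determine exactly which graphs obey the minimum cut formula: they are those with no odd ring of observed vertices. On every other graph the formula is correct to within half a bit per observed variable, and this constant is sharp.
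\end{abstract}

\section{INTRODUCTION}

Factor analysis accounts for the dependence among $n$ observed variables through latent factors, given which the variables are independent. For a Gaussian vector with covariance matrix $\Sigma_x$, this means choosing a nonnegative diagonal matrix $D$ such that $\Sigma_x-D$ is positive semidefinite. Describing all such matrices is the classical Frisch problem \cite{ning}.

Three criteria are commonly used to select one of them. Minimum Rank Factor Analysis (MRFA) minimizes the number of factors. Constrained Minimum Trace Factor Analysis (CMTFA) maximizes the trace of $D$ \cite{bentler,della}. Constrained Minimum Determinant Factor Analysis (CMDFA) maximizes its determinant \cite{moharrer}, and thereby computes Wyner's common information \cite{wyner}, \cite[Theorem 25]{liu}. The last two problems are convex, but a numerical solution does not say what the factors are. That question is most pressing when $\Sigma_x$ comes from a graphical model with hidden variables, such as a latent tree \cite{zwiernik}, because the model already offers an explanation of its own.

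The closest earlier work treats the star. Hasan, Wei and Moharrer \cite{hasan18}, following Saunderson et al.\ \cite{saunderson}, showed that CMTFA returns the hidden centre when no loading dominates the others, and that it returns $n-1$ factors otherwise. They found the same dichotomy for CMDFA in \cite{hasan19}. In \cite{hasan20} they considered several non-dominant clusters and left the general latent tree open.

We show that the $n-1$ factors of the dominant case also belong to the star. They lie on its edges. A minimal set of points that separates the leaves of a star is either the centre or one point on each of $n-1$ edges, and this explains the dichotomy under both criteria. We prove three general results.
\begin{itemize}
\item On any graph, cuts are dual to flows in which non-dominance replaces conservation. Cuts give exactly the decompositions that remain valid on all finite covers (Theorem~\ref{th1}).
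\item On a tree, minimal cuts parametrize all maximal decompositions, whatever the criterion (Theorem~\ref{th2}). Wyner's common information is both a minimum cut and a maximum flow (Corollary~\ref{cor2}).
\item For attractive models, a single type of excluded configuration decides whether the minimum cut formula holds on a given graph. A sharp approximate formula holds on all graphs (Theorem~\ref{th3}).
\end{itemize}

Several ideas come from other fields. The interpolation of a Gaussian field along edges is the metric graph construction used by Lupu \cite{lupu}. Closing polygons with complex phases goes back to Camion and Hoffman \cite{camion}, and it also underlies the balance condition of \cite{delorme,saunderson}. When no vertex is hidden, Theorem~\ref{th1}(b) is essentially the known equivalence between factor width two, scaled diagonal dominance and positivity on all covers \cite{boman,ruozzi}. Theorem~\ref{th2}(a) is a counterpart of the correspondence between eigenfunctions and optimal partitions of trees \cite{fiedler,miclo,band,kennedy}, and phases are used to study partitions in \cite{helffer}. The hidden vertices are what make the flows necessary. None of these spectral results is used in our proofs.

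Section II sets up the problem. Sections III, IV and V treat general graphs, trees and attractive models, in that order. Two auxiliary lemmas are proved in the appendices, after the conclusion.

\section{Problem Formulation and General Outline to the Solution}

A real vector is \textit{non-dominant} if the absolute value of each entry is at most the sum of the absolute values of the other entries.

Let $G=(V,E)$ be a finite connected simple graph. The vertices of $O=\{1,\dots,n\}\subseteq V$, $n\ge1$, are \textit{observed}, and the others are \textit{hidden}. Let $(X_v)_{v\in V}$ be a centred Gaussian vector whose precision matrix $K\succ0$ has nonzero off-diagonal entries exactly on $E$. Write $\X=(X_1,\dots,X_n)$, and let $\Sigma_x$ be its covariance matrix.

A vector $d\in[0,\infty)^n$ is \textit{feasible} if $\diag(d)\preceq\Sigma_x$. It is \textit{maximal} if, in addition, no other feasible vector is at least as large in every coordinate. Over the feasible vectors, CMTFA maximizes $\sum_i d_i$, CMDFA maximizes $\sum_i\log d_i$, and MRFA minimizes $\rank(\Sigma_x-\diag(d))$.

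Wyner's common information $C(\X)$ is the infimum of $I(\X;W)$ over all $W$, Gaussian or not, given which $X_1,\dots,X_n$ are independent. For such a $W$ the vector $d_i=\mathbb{E}\Var(X_i|W)$ is feasible, by the law of total covariance. The maximum entropy bound gives
\begin{equation}\label{wy}
I(\X;W)\ge\frac12\log\frac{\det\Sigma_x}{\prod_i d_i}.
\end{equation}
For every feasible $d$, a Gaussian $W$ attains equality. Hence $C(\X)$ is the minimum of the right side over the feasible vectors.

We assume that the model is \textit{walk-summable} \cite{malioutov}. This means that the matrix $\bar K$ with diagonal entries $K_{vv}$ and off-diagonal entries $-|K_{uv}|$ is positive definite. Every model on a tree is walk-summable. So is every \textit{attractive} model, that is, one with $K=\bar K$. The vector $z=\bar K^{-1}\mathbf 1$ is positive, and replacing $X_v$ by $X_v/z_v$ puts the precision form in the shape
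\begin{equation}\label{Q}
Q(x)=\sum_{e=uv}c_e(x_u-\sigma_ex_v)^2+\sum_v m_vx_v^2 ,
\end{equation}
with $c_e>0$, $m_v>0$ and $\sigma_e=\pm1$. Here each edge has a fixed orientation. We call $c_e$ a conductance and $m_v$ a mass. Since the rescaling changes the trace, we study all the weighted objectives $\sum_ip_i^2d_i$ with $p_i>0$.

\textit{Cuts.} Regard the edge $e=uv$ as a segment of length $1/c_e$. Let $S$ be a finite set of points, each a vertex or an interior point of an edge, and subdivide the edges at these points. A piece of length $\ell$ gets conductance $1/\ell$, the sign $\sigma_e$ goes to the piece that ends at $v$, and the new vertices get mass zero. We keep the name $Q$ for the enlarged form. Minimizing it over the new coordinates returns \eqref{Q}, so it defines a Gaussian vector $X_S=(X_s)_{s\in S}$ jointly with the original model. Equivalently, each edge carries a Brownian bridge from $X_u$ to $\sigma_eX_v$. Put
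\begin{equation}\label{var}
\begin{split}
d_i(S)&=\Var(X_i|X_S)\\
&=\max\{x_i^2:\ x|_S=0,\ Q(x)\le1\}.
\end{split}
\end{equation}

The set $S$ is a \textit{separator} if no component of its complement contains two observed vertices. The component of an observed vertex $i\notin S$ is the \textit{cell} of $i$. A \textit{cut} is a separator whose cells contain no cycle. On a tree the two notions agree.

Given $X_S$, different components are independent. A separator therefore gives a factor model,
\begin{equation}\label{factor}
\Sigma_x=L\,\Cov(X_S)\,L'+\diag(d(S)),
\end{equation}
where the loading matrix $L$ is defined by $\mathbb{E}[\X|X_S]=LX_S$. In particular $d(S)$ is feasible, and $W=X_S$ attains equality in \eqref{wy}. The number $d_i(S)$ depends only on the cell of $i$. For a cut it does not depend on the signs $\sigma_e$, since on a cell without cycles they can be removed by changing the signs of the variables.

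\textit{Flows.} A \textit{flow} assigns a number $f_e\ge0$ to each edge and a number $g_v\ge0$ to each vertex, in such a way that
\begin{equation}\label{flow}
\big(g_v,(f_e)_{e\ni v}\big)\ \text{is non-dominant for every hidden }v.
\end{equation}
Its \textit{output} at $i\in O$ and its \textit{energy} are
\[
q_i=g_i+\sum_{e\ni i}f_e,\qquad
\En=\sum_e\frac{f_e^2}{c_e}+\sum_v\frac{g_v^2}{m_v}.
\]
For $p\in(0,\infty)^n$, let $\En(p)$ be the least energy of a flow with $q\ge p$. This is a strictly convex quadratic program with $|V|+|E|$ variables and $O(|V|+|E|)$ linear constraints.

The argument runs as follows. Condition \eqref{flow} lets us close a polygon at every hidden vertex. A flow therefore bounds $\sum_iq_i^2d_i$, provided that the edges may be given suitable complex phases. The Lagrange multipliers of the best flow describe a cut that attains the bound. On a tree the phases have no effect, and on a general graph they are approximated by covers.

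\section{General Case}

This section proves the duality between flows and cuts, which is stated in Theorem~\ref{th1}.

A \textit{finite cover} of $G$ is a finite graph with a homomorphism onto $G$ that maps the edges at each vertex bijectively to the edges at its image. The common size of the fibres is the number of \textit{sheets}. A cover inherits $c$, $\sigma$, $m$ and the observed vertices from $G$, so it carries a Gaussian model. A vector $d$ lifts to a vector that is constant on fibres.

For unit complex numbers $\theta=(\theta_e)_{e\in E}$, put
\[
Q_\theta(x)=\sum_{e=uv}c_e|x_u-\theta_ex_v|^2+\sum_vm_v|x_v|^2 .
\]
Let $\Sigma(\theta)$ be the $O\times O$ block of the inverse of the matrix of $Q_\theta$. Thus $\Sigma_x=\Sigma(\sigma)$.

\begin{thm}\label{th1}
Consider a walk-summable model on any graph.

(a) For every $p\in(0,\infty)^n$,
\[
\max_{S\ \mathrm{a\ cut}}\ \sum_ip_i^2d_i(S)=\En(p).
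\]

(b) For $d\in[0,\infty)^n$ the following are equivalent.
\begin{itemize}
\item[(i)] $d\le d(S)$ for some cut $S$.
\item[(ii)] The lift of $d$ is feasible on every finite cover.
\item[(iii)] $\diag(d)\preceq\Sigma(\theta)$ for all $\theta$.
\item[(iv)] $\sum_iq_i^2d_i\le\En$ for every flow.
\end{itemize}
\end{thm}

The proof rests on three lemmas. In them, the \textit{items} at a vertex $v$ are the incident edges $e$, with values $f_e$, and one further item $0$, with value $g_v$.

\begin{lem}\label{l1}
For every flow there is a $\theta$ with $q'\Sigma(\theta)q\le\En$. It can be chosen so that $\theta_e=-1$ whenever both ends of $e$ are observed.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
At each hidden vertex $v$, Lemma~\ref{l6} in Appendix A provides unit complex numbers $\omega_{v,a}$, one for each item, such that
\[
\omega_{v,0}g_v+\sum_{e\ni v}\omega_{v,e}f_e=0 .
\]
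At observed vertices put $\omega_{v,a}=1$. Then, for every $x\in\mathbb C^V$,
\[
\sum_{i\in O}q_ix_i=\sum_{e=uv}f_e(\omega_{u,e}x_u+\omega_{v,e}x_v)+\sum_vg_v\omega_{v,0}x_v .
\]
Put $\theta_e=-\omega_{v,e}/\omega_{u,e}$. The Cauchy--Schwarz inequality gives $|\sum_iq_ix_i|^2\le\En\,Q_\theta(x)$. The maximum of the left side subject to $Q_\theta(x)\le1$ is $q'\Sigma(\theta)q$.
\end{proof}

\begin{lem}\label{l2}
For every $p\in(0,\infty)^n$ there is a cut $S$, with at most one point inside each edge, such that $\sum_ip_i^2d_i(S)=\En(p)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l2}}]
Take the flow that minimizes $\En/2$ subject to $q\ge p$. The constraints are linear, so Lagrange multipliers exist. Let $h_i\ge0$ be the multiplier of $q_i\ge p_i$. For hidden $v$, let $\lambda_{v,a}\ge0$ be the multiplier of the constraint that the value of item $a$ is at most the sum of the other values at $v$. Define
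\[
\varphi_{v,a}=
\begin{cases}
h_v,&v\text{ observed},\\
\sum_{b\ne a}\lambda_{v,b}-\lambda_{v,a},&v\text{ hidden}.
\end{cases}
\]
The optimality conditions are complementary slackness and
\begin{equation}\label{kkt}
f_e=c_e(\varphi_{u,e}+\varphi_{v,e})_+,\qquad g_v=m_v(\varphi_{v,0})_+ ,
\end{equation}
where $e=uv$ and $t_+=\max(t,0)$. Among all valid multipliers, choose those with the least sum.

\textit{Step 1: the multipliers at a hidden vertex.}
Suppose that $\lambda_{v,a}$ and $\lambda_{v,b}$ are positive, with $a\ne b$. Both constraints are tight, so all other items at $v$ have value zero. Lower both multipliers by the same small amount. This leaves $\varphi_{v,a}$ and $\varphi_{v,b}$ unchanged and lowers $\varphi$ on the other items at $v$. Hence \eqref{kkt} still holds, which contradicts our choice.

Suppose next that $\lambda_{v,0}$ is the only positive multiplier at $v$. Then $g_v=0$ by \eqref{kkt}, and tightness forces all values at $v$ to vanish. Setting $\lambda_{v,0}=0$ again preserves \eqref{kkt}, a contradiction.

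So a hidden vertex $v$ has at most one positive multiplier, and that multiplier belongs to an edge. If it exists, call it $h_v$, and call its edge $e(v)$ the \textit{parent edge} of $v$. Otherwise put $h_v=0$. At every vertex we now have $g_v=m_vh_v$. Moreover, $\varphi_{v,e}=-h_v$ if $e=e(v)$, and $\varphi_{v,e}=h_v$ otherwise.

\textit{Step 2: the forest.}
If $v$ is hidden and $h_v>0$, tightness gives
\begin{equation}\label{tight}
f_{e(v)}=m_vh_v+\sum_{e\ni v,\ e\ne e(v)}f_e>0 .
\end{equation}
Let $u$ be the other end of $e(v)$. By \eqref{kkt}, $\varphi_{u,e(v)}>h_v$. Hence $e(v)$ is not the parent edge of $u$, and
\[
h_u>h_v,\qquad f_{e(v)}=c_{e(v)}(h_u-h_v).
\]
Following parent edges increases $h$ strictly, so it leads to an observed vertex. The parent edges therefore form a forest on $\{v:h_v>0\}$, with exactly one observed vertex in each tree. Every other edge $e=uv$ has $f_e=c_e(h_u+h_v)$.

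\textit{Step 3: the cut.}
Put into $S$ every vertex with $h_v=0$. If $e=uv$ is not a parent edge and $h_u,h_v>0$, also put into $S$ the point of $e$ at distance $h_u/f_e$ from $u$. Its distance from $v$ is $h_v/f_e$. Each cell is then a tree of the forest with open segments attached, so $S$ is a cut.

Extend $h$ to be zero on $S$ and linear on each piece of the subdivision. Its slope on the edge $e$ has absolute value $f_e$. To compute $d(S)$ we may take all signs to be $+1$, and then $Q(h)=\En$.

Apply the precision matrix of the subdivided graph to $h$. At a hidden vertex of a cell the result is zero, by \eqref{tight}. At an observed vertex $i\notin S$ it is $q_i$, which equals $p_i$ because $h_i>0$. Consequently $h(t)=p_i\Cov(X_t,X_i|X_S)$ on the cell of $i$, and $h_i=p_id_i(S)$. The last identity also holds for $i\in S$, where both sides vanish. Therefore
\[
\En=Q(h)=\sum_ip_ih_i=\sum_ip_i^2d_i(S).\qedhere
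\]
\end{proof}

\begin{lem}\label{l3}
For each $p\in(0,\infty)^n$, at most one $d\ge0$ satisfies both (iv) and $\sum_ip_i^2d_i=\En(p)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l3}}]
For such a $d$, the function $\En-\sum_iq_i^2d_i$ is nonnegative on all flows. It vanishes at the optimal flow, since $q\ge p$ there. At an observed vertex, $g_i$ may be varied freely in $[0,\infty)$. Differentiating in $g_i$ at the optimal flow gives $g_i/m_i\ge q_id_i$, with equality if $g_i>0$. Since $d_i\ge0$, we get $d_i=g_i/(m_iq_i)$ in both cases.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
(i)$\Rightarrow$(ii). A cell of $S$ has no cycle, so its preimage in a cover is a disjoint union of copies of that cell. The preimage of $S$ is therefore a separator whose vector of conditional variances is the lift of $d(S)$. Now apply \eqref{factor} to the cover.

(ii)$\Rightarrow$(iii). Let $G_k$ be the cover with vertex set $V\times\mathbb Z_k^E$ in which each edge $e=uv$ lifts to the edges joining $(u,a)$ to $(v,a+1_e)$. Let $\chi$ be a character of $\mathbb Z_k^E$. The vectors $(v,a)\mapsto\chi(a)x_v$ form an invariant subspace of the precision matrix of $G_k$. On it, that matrix acts as the matrix of $Q_\theta$ with $\theta_e=\sigma_e\chi(1_e)$. Feasibility on $G_k$ thus gives $\diag(d)\preceq\Sigma(\theta)$ whenever every $\sigma_e\theta_e$ is a $k$th root of unity. Let $k\to\infty$.

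(iii)$\Rightarrow$(iv) follows from Lemma~\ref{l1}. These three implications and Lemma~\ref{l2} prove part (a).

(iv)$\Rightarrow$(i). Let $\mathcal D$ be the set of nonnegative vectors that satisfy (iv). It is convex and closed. It is also bounded, because a flow supported on $g_i$ gives $d_i\le1/m_i$. By the implications above and Lemmas~\ref{l2} and~\ref{l3}, every linear function with positive coefficients has a unique maximizer on $\mathcal D$. That maximizer is $d(S)$ for a cut as in Lemma~\ref{l2}.

Fix $d\in\mathcal D$, and let $x^k$ minimize $\sum_i\exp(-k(x_i-d_i))$ over $x\in\mathcal D$. Comparison with $x=d$ gives $x_i^k\ge d_i-(\log n)/k$. By the first-order condition, $x^k$ maximizes a linear function with positive coefficients on $\mathcal D$. Hence $x^k=d(S_k)$ for a cut $S_k$ with at most one point inside each edge.

Pass to a subsequence along which the points of $S_k$ converge, and let $S$ be the set of their limits. A path or cycle that avoids $S$ also avoids $S_k$ for large $k$, so $S$ is a cut. The conditional variance is the infimum over $b$ of $\mathbb E(X_i-\sum_sb_sX_s)^2$. It is therefore upper semicontinuous in the positions of the points. Thus $d_i(S)\ge\limsup_kd_i(S_k)\ge d_i$.
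\end{proof}

\begin{cor}\label{cor1}
Let $\psi_i:[0,\infty)\to[-\infty,\infty)$, $i\in O$, be continuous, concave and nondecreasing. On a finite cover, maximize the sum of these functions over all observed vertices, among the feasible vectors, and divide by the number of sheets. The infimum of the result over all covers is
\[
\max_{S\ \mathrm{a\ cut}}\ \sum_i\psi_i(d_i(S)),
\]
and the covers $G_k$ approach it as $k\to\infty$.
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
Every cut gives a lower bound, by (i)$\Rightarrow$(ii). On $G_k$, averaging over the translations of $\mathbb Z_k^E$ gives a maximizer that is the lift of some vector $d^k$. These vectors are bounded. By the proof of (ii)$\Rightarrow$(iii), each limit point satisfies (iii), and hence (i).
\end{proof}

Theorem~\ref{th1} shows that the vectors dominated by a cut form a convex set, although the cuts fall into many combinatorial types. It also limits local algorithms. A rule that computes $d_i$ from the unrolled neighbourhood of $i$, as message passing does, gives the same answer on all covers. If its answer is always feasible, then a cut does at least as well in every coordinate.

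\section{Tree Case}

In this section $G$ is a tree with arbitrary signs. Observed vertices may be leaves or interior vertices. A cut is \textit{minimal} if no proper subset of it is a cut. Theorem~\ref{th2} describes the whole solution space.

\begin{thm}\label{th2}
For every Gaussian latent tree the following hold.

(a) The map $S\mapsto d(S)$ is a bijection from the minimal cuts onto the maximal feasible vectors, and
\[
\rank\big(\Sigma_x-\diag(d(S))\big)=|S|.
\]
The optimal value of MRFA is the least size of a cut.

(b) For $p\in(0,\infty)^n$, the function $\sum_ip_i^2d_i$ has a unique feasible maximizer. A minimal cut $S$ gives this maximizer if and only if $(p_iL_{is})_{i\in O}$ is non-dominant for every $s\in S\setminus O$, and $p_j\le\sum_{i\ne j}p_i|L_{ij}|$ for every $j\in S\cap O$.

(c) The CMDFA solution is given by the unique minimal cut that avoids $O$ and for which $(L_{is}/\sqrt{d_i(S)})_{i\in O}$ is non-dominant for every $s\in S$.
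\end{thm}

We first describe the loading matrix. Let $B$ be the bipartite graph on the rows and columns of $L$ in which row $i$ is joined to column $s$ when $L_{is}\ne0$.

\begin{lem}\label{l4}
Let $S$ be a minimal cut. Then $B$ is a forest in which every column has degree at least two. The matrix $L$ has rank $|S|$, and $L'y=0$ for some real vector $y$ with no zero entry.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l4}}]
Change the signs of the variables so that the model is attractive. The precision block of a cell is then an irreducible positive definite matrix with nonpositive off-diagonal entries, so its inverse is entrywise positive. Hence, for $i\notin S$, we have $L_{is}\ne0$ exactly when $s$ is on the boundary of the cell of $i$. For $i\in S$, the only nonzero entry of row $i$ is $L_{ii}=1$. Since $G$ is a tree, $B$ is a forest.

If $s$ is removed from $S$, the number of observed vertices in the resulting component of $s$ equals the degree of column $s$. By minimality, this degree is at least two.

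Suppose that $Lb=0$ with $b\ne0$. The columns in the support of $b$, together with their neighbours, span a forest. A leaf of that forest must be a row, and the equation of this row has exactly one nonzero term. This is impossible, so the rank is $|S|$.

Finally, root each tree of $B$ at a row, and put $y=1$ at the roots. Every column has one parent and at least one child. Working away from the roots, give the children of each column nonzero values that satisfy the equation of that column.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
On a tree, any $\theta$ can be written as $\theta_e=\sigma_e\zeta_u/\zeta_v$ for $e=uv$, with $|\zeta_v|=1$. Hence $\Sigma(\theta)=U\Sigma_xU^*$ for a diagonal unitary matrix $U$. Feasibility is therefore equivalent to each of the conditions of Theorem~\ref{th1}(b).

(a) Deleting points from a cut cannot decrease $d(S)$. So every feasible vector is dominated by $d(S)$ for a minimal cut $S$, and every maximal vector equals such a $d(S)$.

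Conversely, let $S$ be minimal and take $y$ from Lemma~\ref{l4}. If $d\ge d(S)$ is feasible, then \eqref{factor} gives
\[
0\le y'(\Sigma_x-\diag(d))y=-\sum_i(d_i-d_i(S))y_i^2 .
\]
Thus $d=d(S)$, and $d(S)$ is maximal.

The rank formula follows from \eqref{factor} and Lemma~\ref{l4}, since $\Cov(X_S)$ is positive definite. Increasing a feasible $d$ to $d(S)$ cannot increase the rank of $\Sigma_x-\diag(d)$. This proves the statement about MRFA.

For injectivity, fix a maximal $d$ and a null vector $y$ of $\Sigma_x-\diag(d)$ with no zero entry. Any minimal cut $S$ with $d(S)=d$ has $L'y=0$. So, for every point $t$ of the tree,
\[
\Cov(X_t,y'\X)=\sum_iy_i\Cov(X_t,X_i|X_S).
\]
The right side is nonzero exactly when $t$ lies in a cell, and the left side does not involve $S$. Hence $d$ determines the union of the cells. By Lemma~\ref{l4} every point of $S$ borders a cell, so $S$ is the boundary of this union.

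(b) The maximizer is unique by Lemmas~\ref{l2} and~\ref{l3}. It is maximal, so it equals $d(S)$ for a minimal cut $S$. Apply Lemma~\ref{l1} to the optimal flow. This gives a complex vector $y$ with $|y_i|=q_i\ge p_i$ and
\[
y^*\Sigma_xy\le\sum_ip_i^2d_i(S)\le\sum_i|y_i|^2d_i(S)\le y^*\Sigma_xy .
\]
Equality holds throughout. Thus $|y_i|=p_i$ for $i\notin S$, and $L'y=0$ by \eqref{factor}. The triangle inequality, applied to each column, gives the stated conditions.

Conversely, suppose that a minimal cut $S$ satisfies these conditions. Put $r_i=p_i$ for $i\notin S$, and $r_j=\sum_{i\ne j}p_i|L_{ij}|\ge p_j$ for $j\in S\cap O$. Every column of $\diag(r)L$ is then non-dominant, so it closes into a polygon by Lemma~\ref{l6}. Since $B$ is a forest, the polygons can be rotated one after another so that each row receives a single phase. This gives a $y$ with $|y_i|=r_i$ and $L'y=0$. For every feasible $d$,
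\[
\sum_ip_i^2d_i\le y^*\Sigma_xy=\sum_ir_i^2d_i(S)=\sum_ip_i^2d_i(S).
\]

(c) The CMDFA solution is positive, and it is unique by strict concavity. A positive feasible vector $d^*$ is that solution if and only if it maximizes $\sum_id_i/d_i^*$ over the feasible $d$. Apply (b) with $p_i^2=1/d_i^*$.
\end{proof}

\begin{cor}\label{cor2}
For every Gaussian latent tree,
\begin{align*}
C(\X)&=\min_{S\ \mathrm{a\ cut}}I(\X;X_S)\\
&=\frac12\log\det\Sigma_x+\max_{\mathrm{flows}}\Big\{\sum_i\log q_i-\frac{\En-n}{2}\Big\}.
\end{align*}
If $W$ attains $C(\X)$, then $(\X,\mathbb E[\X|W])$ has the law of $(\X,LX_S)$, where $S$ is the cut of Theorem~\ref{th2}(c).
\end{cor}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
The first equality follows from \eqref{wy} and Theorem~\ref{th2}(c). Let $d$ be the CMDFA solution. Every flow satisfies
\[
\sum_i\log(q_i^2d_i)\le\sum_iq_i^2d_i-n\le\En-n .
\]
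The optimal flow for $p_i^2=1/d_i$ has $q\ge p$ and $\En=n$, so it attains equality. This proves the second formula.

If $W$ is optimal, then $\mathbb E\Var(X_i|W)=d_i$ by the uniqueness of $d$, and equality holds in \eqref{wy}. Hence $\X-\mathbb E[\X|W]$ is independent of $W$ and has law $\mathcal N(0,\diag(d))$. Dividing characteristic functions shows that $\mathbb E[\X|W]$ has law $\mathcal N(0,\Sigma_x-\diag(d))$, which is the law of $LX_S$.
\end{proof}

For the star $X_i=\alpha_iY+Z_i$, with $Y$ and all $X_i$ of unit variance, the centre has the single loading column $(\alpha_i)$. By Theorem~\ref{th2}, it solves CMTFA exactly when $(\alpha_i)$ is non-dominant. It solves CMDFA exactly when $(\alpha_i/\sqrt{1-\alpha_i^2})$ is non-dominant. Every other minimal cut has $n-1$ points. This recovers the dichotomies of \cite{hasan18,hasan19}.

\section{Attractive Case}

We now take all $\sigma_e=1$ and study a single model on a graph with cycles, without passing to covers. All separators are allowed, so cells may contain cycles. Theorem~\ref{th3} says exactly how far the minimum cut formula extends.

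A \textit{ring} of length $k\ge3$ is a family of disjoint connected vertex sets $R_1,\dots,R_k$, each containing exactly one observed vertex, such that an edge joins $R_j$ to $R_{j+1}$ for every $j$ modulo $k$. It is \textit{odd} if $k$ is odd. Trees have no odd ring. Neither do fully observed bipartite graphs, or arbitrary graphs with two observed vertices.

\begin{thm}\label{th3}
(a) For a graph $G$ with observed set $O$, the following are equivalent.
\begin{itemize}
\item[(i)] $G$ has no odd ring.
\item[(ii)] In every attractive model on $G$, each feasible vector is dominated by $d(S)$ for some separator $S$.
\item[(iii)] In every attractive model on $G$, $C(\X)=\inf_SI(\X;X_S)$, where $S$ ranges over the separators.
\end{itemize}

(b) Every attractive model, on any graph, has a separator $S$ such that $d\le2d(S)$ for all feasible $d$. Consequently,
\[
C(\X)\le I(\X;X_S)\le C(\X)+\frac n2\log2 .
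\]
In neither bound can the number $2$ be replaced by a smaller universal constant.
\end{thm}

The next lemma removes hidden parts of the graph that behave like a single edge.

\begin{lem}\label{l5}
Let $A$ be a nonempty connected set of hidden vertices with at most two neighbours outside $A$. Marginalizing $X_A$ gives an attractive model on a smaller graph $G'$, with the same $\Sigma_x$. If $G$ has no odd ring, then neither has $G'$. For each separator $S'$ of $G'$ there is a separator $S$ of $G$ with $d(S)\ge d(S')$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l5}}]
If $A$ has one neighbour, marginalization only adds mass to that neighbour, and we take $S=S'$.

Suppose that the neighbours are $a$ and $b$. Let $F$ be the network made of the masses on $A$, the edges that meet $A$, and the edge $ab$ if it is present. Schur complements preserve diagonal dominance and nonpositive off-diagonal entries. So minimizing the form of $F$ over $x_A$ gives
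\[
c(x_a-x_b)^2+\mu_ax_a^2+\mu_bx_b^2,\qquad\mu_a,\mu_b\ge0,
\]
with $c>0$ because $A$ is connected. Thus $G'$ has an edge $ab$ in place of $F$. A ring of $G'$ that uses this edge becomes a ring of $G$ when $A$ is added to the set that contains $a$.

By deleting superfluous points, we may assume that $S'$ has at most one point inside the edge $ab$. If it has none, take $S=S'$. Otherwise let that point lie at the fraction $t\in(0,1)$ of the way from $a$ to $b$. Conditioning on it replaces the form above by
\begin{equation}\label{two}
\Big(\frac ct+\mu_a\Big)x_a^2+\Big(\frac c{1-t}+\mu_b\Big)x_b^2 .
\end{equation}

Let $h$ minimize the form of $F$ subject to $h_a=t$ and $h_b=t-1$, and extend it linearly along the edges. Let $Z$ consist of the vertices of $F$ where $h=0$ and the points inside edges where $h$ changes sign. Then $Z$ separates $a$ from $b$ in $F$. Conditioning on $X_Z$ and marginalizing the rest of $A$ therefore leaves a form $\kappa_ax_a^2+\kappa_bx_b^2$.

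Since $h$ vanishes on $Z$, it is still the minimizer for its boundary values. Differentiating the minimized form in $x_a$, before and after conditioning, gives
\[
\kappa_ah_a=c(h_a-h_b)+\mu_ah_a .
\]
The same holds at $b$. Hence the new form is \eqref{two}, and we obtain $S$ by replacing the point on $ab$ with $Z$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
(a) (i)$\Rightarrow$(ii). By repeated use of Lemma~\ref{l5}, we may assume that every nonempty connected set of hidden vertices has at least three neighbours outside it. By Lemma~\ref{l7} in Appendix B, every cycle then has even length and contains only observed vertices.

For any flow, Lemma~\ref{l1} provides phases that equal $-1$ on every edge of every cycle. Their product around each cycle is $1$, so $\theta_e=\zeta_u/\zeta_v$ for suitable unit numbers $\zeta_v$. Hence $\Sigma(\theta)=U\Sigma_xU^*$ with $U$ diagonal and unitary. Every feasible vector therefore satisfies condition (iv) of Theorem~\ref{th1}, and so it is dominated by a cut.

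(ii)$\Rightarrow$(iii) follows from \eqref{wy}.

(iii)$\Rightarrow$(i). Suppose that $G$ has a ring of odd length $k$. Let $G_0$ consist of a spanning tree of each $R_j$ and one linking edge between each two consecutive sets. Give conductance $M$ to the edges of the spanning trees, $1$ to the linking edges, and $\epsilon$ to all other edges of $G$. Give mass $1$ to the observed vertices and $1/M$ to the hidden ones.

Let $N$ be the adjacency matrix of the $k$-cycle. As $\epsilon\to0$ and then $M\to\infty$, the variables in each $R_j$ become equal, and $\Sigma_x$ tends to $(3I-N)^{-1}\oplus I$. Since $k$ is odd, the largest eigenvalue of $3I-N$ is $3+2\cos(\pi/k)<5$. So there are feasible vectors with $\prod_id_i$ tending to $(3+2\cos(\pi/k))^{-k}$.

Now let $S$ be any separator. By \eqref{var}, every $d_i(S)$ is at most $1$. If $S$ meets the spanning tree of some $R_j$, then the observed vertex $i$ of $R_j$ has $d_i(S)\le|V|/M$.

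Otherwise $S$ meets every linking edge, so its restriction to $G_0$ is a cut of $G_0$. By \eqref{var}, deleting the rest of $G$ can only increase the conditional variances. Apply (i)$\Rightarrow$(iii) of Theorem~\ref{th1} to $G_0$, with phase $-1$ on the linking edges and $1$ elsewhere. Summing over the observed vertices of the ring gives
\[
\sum_id_i(S)\le\mathbf 1'(3I+N)^{-1}\mathbf 1+o(1)=\frac k5+o(1).
\]

In both cases $\prod_id_i(S)\le5^{-k}+o(1)$ as $M\to\infty$, uniformly in $S$ and $\epsilon$. Hence (iii) fails for large $M$ and small $\epsilon$.

(b) Let $u_i$ minimize $Q$ among the vectors that equal $1$ at $i$ and $0$ at the other observed vertices. Put $\kappa_i=Q(u_i)=(\Sigma_x^{-1})_{ii}$. Every feasible $d$ satisfies $d_i\le1/\kappa_i$, as one sees by testing $\diag(d)\preceq\Sigma_x$ on the $i$th column of $\Sigma_x^{-1}$.

Extend each $u_i$ linearly along the edges. By the maximum principle, $u_i\ge0$ and $\sum_iu_i\le1$. The open sets $\{u_i>1/2\}$ are therefore disjoint, and the union $S$ of their boundaries is a separator.

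The function $x=(2u_i-1)_+$ vanishes on $S$ and at every observed vertex except $i$, where it equals $1$. Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$ on the subdivided graph. Each edge term of $Q(x)$ equals the corresponding term of $2Q(u_i,x)$, and $x^2\le2u_ix$ in the mass terms. So
\[
Q(x)\le2Q(u_i,x)=2\kappa_i ,
\]
where the equality holds because $u_i$ is the minimizer and $x-u_i$ vanishes on $O$. By \eqref{var}, $d_i(S)\ge1/(2\kappa_i)$. This proves the first bound, and the second follows from \eqref{wy}.

For sharpness, take the fully observed complete graph with all conductances and masses equal to $1$. The constant vector $1/(n+1)$ is feasible. Every separator is a cut, so Theorem~\ref{th1} with $\theta\equiv-1$ gives $\sum_id_i(S)\le n/(2n-1)$. The ratio $(2n-1)/(n+1)$ tends to $2$.
\end{proof}

\section{Conclusion}

The optimal factors of a Gaussian latent tree are variables of the tree itself, once its edges are allowed to carry intermediate variables. The choice of criterion only moves the cut, and non-dominance at each point of the cut certifies that it is optimal. The duality behind this holds on every graph, where it solves factor analysis on the worst cover. For attractive models, the minimum cut formula holds on precisely the graphs with no odd ring. For a single attractive model on a graph with an odd ring, we obtain the bounds of Theorem~\ref{th3}(b) but not the exact optimum.

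\appendices

\section{}

The following fact is classical \cite{camion,delorme}. We include its short proof.

\begin{lem}\label{l6}
If the real vector $(a_1,\dots,a_k)$ is non-dominant, then $\sum_j\omega_ja_j=0$ for some unit complex numbers $\omega_j$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l6}}]
We may assume that all $a_j\ge0$. Non-dominance then says that each entry is at most half of the total. For $k\le3$, the entries are the sides of a possibly degenerate triangle. For $k\ge4$, the two smallest entries sum to at most half of the total. Merge them and use induction.
\end{proof}

\section{}

\begin{lem}\label{l7}
Suppose that $G$ has no odd ring, and that every nonempty connected set of hidden vertices has at least three neighbours outside it. Then every cycle of $G$ has even length and contains only observed vertices.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{l7}}]
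Let $C$ be a cycle. Call a path a \textit{leg} if it meets $C$ exactly in its first vertex and meets $O$ exactly in its last vertex. An observed vertex of $C$ is a leg of length zero.

Suppose that we have $k\ge3$ disjoint legs, including all those of length zero. Split $C$ into $k$ arcs, each containing the start of one leg, and attach the legs to their arcs. This gives a ring of length $k$, so $k$ is even. In particular, a cycle of observed vertices has even length.

Suppose now that some cycle contains a hidden vertex. Among such cycles, choose $C$ with the least number $k$ of observed vertices.

\textbf{Case 1:} $k\le2$. No set $Z$ of at most two vertices meets all paths from $C$ to $O$. Otherwise a vertex of $C\setminus Z$ would lie in a component of $G-Z$ that is entirely hidden and has at most two neighbours. By Menger's theorem there are three disjoint legs. An observed vertex of $C$ lies on no leg of positive length, so we can arrange that the three legs include all those of length zero. This gives a ring of length three, a contradiction.

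\textbf{Case 2:} $k\ge3$. Then $k$ is even. Let $A$ be a maximal arc of hidden vertices of $C$, lying between the observed vertices $a$ and $b$. The component of $G-O$ that contains $A$ has an observed neighbour other than $a$ and $b$. Hence some path with hidden interior leads from $A$ to $(V(C)\cup O)\setminus(A\cup\{a,b\})$. Take a shortest such path. Its interior avoids $C$.

If it ends on $C$, it forms a cycle with an arc of $C$ that avoids $b$. This cycle contains a hidden vertex and has fewer than $k$ observed vertices, contrary to the choice of $C$. If it ends outside $C$, it is a further leg, and we obtain a ring of odd length $k+1$. This is again a contradiction.
\end{proof}

\end{document}
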